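# Bounding Memorization with a Mini-Batch of Unlabeled Data, at Any Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that have memorized noisy labels are observed to fit new random labels easily. This *susceptibility* has been proposed as a way to track memorization without ground truth. We prove that memorization forces susceptibility. Take a ReLU network of any width, produced by any training method. Its accuracy on the randomly labeled part of its training set is at most the accuracy that a small weight update can reach on a fresh, randomly labeled mini-batch, up to a vanishing remainder. The same quantity bounds its generalization gap under every data distribution. Thus the Rademacher complexity of a small ball around the *trained* weights is a valid generalization bound, although the ball depends on the data. The remainder involves no width, input dimension or Lipschitz constant. The results cover fully connected, convolutional, residual and recurrent ReLU networks, and transformers with ReLU blocks. They follow from a structure theorem: networks of all widths fall into few cells, and within a cell each network can be fine-tuned to reproduce any other exactly on a mini-batch.

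## 1 Introduction

A network trained on noisy data may fit the wrong labels along with the correct ones. Measuring this memorization directly requires knowing which labels are wrong. Forouzesh, Sedghi and Thiran (2022) proposed an indirect measurement: attach random labels to a mini-batch of unlabeled inputs, and record how readily the trained network adapts to them. In their experiments this susceptibility rose with memorization, and models that combined high training accuracy with low susceptibility generalized well. Their analysis treats two-layer networks in the kernel regime, and checks the dependence on the noise level numerically.

Why should the response to new labels reveal anything about old ones? Classical theory bounds overfitting by the ability of a *fixed* class to fit random labels. Susceptibility probes a neighborhood of the trained weights, and the training labels select that neighborhood. A model could store every label and still be rigid around its final parameters. Some simple Lipschitz models do exactly this (Section 7). A union bound over neighborhoods helps when there are few parameters, but says nothing about overparameterized networks.

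We show that ReLU networks cannot behave this way, however wide they are. Our contributions are the following.

- Whatever a network achieves on its training mini-batches, a small update of its weights achieves on fresh ones. In particular, susceptibility bounds the fit to random training labels (Section 3).
- Susceptibility to uniformly random labels bounds the generalization gap, and the memorization of arbitrary instance-dependent noise (Section 4).
- Both results come from a partition of the set of networks whose size does not depend on the widths (Section 5).
- For two-layer networks one gradient step suffices as the probe, with no kernel approximation (Section 6).

**Related work.** Rademacher bounds concern classes fixed in advance (Bartlett and Mendelson, 2002). Extensions to data-dependent classes require a stable algorithm (Foster et al., 2019) or pay an information term (Dupuis et al., 2024). Garg et al. (2021) insert random labels during training and impose a condition on the learner. We assume nothing about training.

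The closest earlier result is the all-layer margin bound of Wei and Ma (2020). It perturbs the network separately at each training example, and uses norms that can grow with the width at fixed Frobenius norm. Here one update must fit a whole batch of fresh inputs. The bounds of Golowich et al. (2018), Hsu et al. (2021) and Magen and Shamir (2023) have little or no width dependence, but pay a product of layer norms. No such product appears here. Appendix A credits the sources of our tools.

## 2 Models That Memorize Are Susceptible

We describe networks in the style of tensor programs (Yang, 2019). An input $x$ is a list of vectors in $\mathbb R^{m_0}$, such as pixels or tokens. The list includes a fixed unit vector, which is used for biases. We call $\mathbb R^{m_0}$ stream $0$, and write $\sigma(t)=\max(t,0)$.

An *architecture of size* $p\ge2$ has at most $p$ further streams $\mathbb R^{m_s}$, whose coordinates are called *channels*. It has at most $p$ weight matrices $W_e$, each mapping a stream to a stream $s\ge1$. Its forward pass is a fixed list of at most $p$ vectors, starting with the input vectors. Each later vector lies in a stream $s\geq1$ and has one of three forms:

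1. $W_eh$, for an earlier vector $h$.
2. $\sigma(h)$, applied coordinatewise, for an earlier vector $h$ of stream $s$.
3. $\sum_i\lambda_ih_i$, for earlier vectors $h_i$ of stream $s$. The $\lambda_i$ are arbitrary fixed functions of the inner products between earlier vectors that share a stream.

The last vector is the output $f_\theta(x)$. Its stream has fixed width $c$, the number of classes, with $2\le c\le p$. The prediction $g_\theta(x)$ is the index of the largest output, with ties broken by a fixed rule. **All other widths are arbitrary.** A network $\theta$ is a choice of widths and matrices, and $\|\theta\|^2=\sum_e\|W_e\|_F^2$.

Matrices may be reused, which gives convolutions and recurrence. Steps 2 and 3 give skip connections, and average or max pooling over positions. Step 3 also gives softmax attention and root-mean-square normalization without learned gains. The size $p$ depends on the depth and on the numbers of positions, filter offsets, heads and classes. It does not depend on the numbers of channels.

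**Proposition 1 (Informal).** *A network that has memorized many random labels can fit a fresh mini-batch of random labels after a vanishing relative change of its weights.*

Corollary 1 below is the formal statement.

## 3 Measuring Memorization by Fine-Tuning

Let $\widetilde S$ consist of $B$ fresh inputs with independent uniform labels, and let $\mathrm{Acc}(\theta;S)$ be the fraction of labels in $S$ that $\theta$ predicts. For $0<\varepsilon\le1$, define the susceptibility

$$
\zeta_{\varepsilon,B}(\theta)=\mathbb E_{\widetilde S}\ \max_{\|\Delta\|\le\varepsilon\|\theta\|}\mathrm{Acc}(\theta+\Delta;\widetilde S).
$$

The update $\Delta$ has the shape of $\theta$, so no channels are added. A rigid network has $\zeta_{\varepsilon,B}=1/c$. This definition replaces the gradient step of Forouzesh et al. by the best small update. Section 6 returns to gradient steps.

Throughout, $C$ denotes absolute constants, $0<\delta<1$, $n\ge B$, and

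$$
\mathrm{Rem}(n)=(pB)^C\sqrt{\frac{\varepsilon^{-6}\log^2(2n/\varepsilon)+\log(1/\delta)+\log\big(2+|\log\|\theta\||\big)}{n}} .
$$

We assume the usual measurability conditions, which hold for countable data spaces. A *score* $u(\theta;S)\in[0,1]$ is any function of a batch $S$ and of the outputs of $\theta$ on it.

**Theorem 1.** *Fix an architecture of size $p$ and a score $u$. Draw $n$ i.i.d. examples from any distribution $\mathcal D$, and form consecutive batches $S_1,\dots,S_N$ of size $B$, where $N=\lfloor n/B\rfloor$. With probability at least $1-\delta$, all networks $\theta\ne0$ of all widths satisfy*

$$
\frac1N\sum_{k=1}^N u(\theta;S_k)\ \le\ \mathbb E_{S\sim\mathcal D^B}\sup_{\|\Delta\|\le\varepsilon\|\theta\|}u(\theta+\Delta;S)+\mathrm{Rem}(n).
$$

Appendix F contains the proof. Now suppose that $n_1\geq B$ labels of an i.i.d. training set are replaced by uniform ones, at positions chosen independently of the data. Call these examples $S_{\rm rand}$.

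**Corollary 1.** *With probability at least $1-\delta$, every $\theta\neq0$ satisfies*

$$
\mathrm{Acc}(\theta;S_{\rm rand})\le\zeta_{\varepsilon,B}(\theta)+\mathrm{Rem}(n_1).
$$

*Moreover, if $\theta$ fits all of $S_{\rm rand}$, then with probability at least $1-\mathrm{Rem}(n_1)$ over $\widetilde S$, some update of norm at most $\varepsilon\|\theta\|$ fits every label of $\widetilde S$.*

*Proof.* Apply Theorem 1 to $S_{\rm rand}$ twice, with the accuracy and the indicator of a perfect fit as scores. The incomplete last batch contributes at most $B/n_1$. ∎

For fixed $p,B,\delta$ and $|\log\|\theta\||\le n_1$, the remainder vanishes already at $\varepsilon=n_1^{-1/7}$, whatever the depth. The batch size and $p$ may also grow as small powers of $n_1$.

The bounds are uniform in $\theta$, so they apply to every checkpoint of every training run. One mini-batch suffices to estimate $\zeta_{\varepsilon,B}$. Indeed, changing one example changes the maximal accuracy by at most $1/B$. For $K$ checkpoints independent of the batch, all estimation errors are therefore at most $\sqrt{\log(2K/\delta)/(2B)}$ with probability $1-\delta$.

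## 4 Resistant and Trainable Models Are Good

Real label noise is rarely uniform. Uniform labels are nevertheless a valid probe for every distribution.

**Theorem 2.** *Fix an architecture of size $p$, a distribution $\mathcal D$ and a weight function $\omega(x,y)\in[0,1]$. With probability at least $1-\delta$ over $n$ i.i.d. examples, all networks $\theta\ne0$ of all widths satisfy*

$$
\frac1n\sum_{i=1}^n\omega(x_i,y_i)\mathbb I\{g_\theta(x_i)=y_i\}-\mathbb E_{\mathcal D}\big[\omega(x,y)\mathbb I\{g_\theta(x)=y\}\big]
\le 2(c-1)\Big(\zeta_{\varepsilon,B}(\theta)-\frac1c\Big)+\mathrm{Rem}(n).
$$

Appendix F contains the proof. For two classes and $\omega=1$, it gives

$$
\text{test accuracy}\ \ge\ \text{training accuracy}-\big(2\zeta_{\varepsilon,B}(\theta)-1\big)-\mathrm{Rem}(n).
$$

This justifies selecting models with high training accuracy and low susceptibility. Test accuracy here refers to the label distribution of the training set.

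Next let $\omega$ indicate that a label is wrong. The left side of Theorem 2 then measures how much more often the network agrees with wrong labels it has seen than with wrong labels it has not seen. The noise may depend on the input in any way, and the right side uses no ground truth.

## 5 Covering Analysis

The preceding theorems rest on a deterministic statement.

**Theorem 3.** *Fix an architecture of size $p$, a radius $R>0$, and a set $\mathcal X_0$ of at most $2n$ inputs. The networks of all widths with $\|\theta\|\le R$ can be partitioned into at most*

$$
\exp\big((pB)^C\varepsilon^{-6}\log^2(2n/\varepsilon)\big)
$$

*cells with the following property. If $\theta$ and $\theta'$ share a cell and $x_1,\dots,x_B\in\mathcal X_0$, then there is an update with $\|\Delta\|\le\varepsilon R$ such that*

$$
f_{\theta+\Delta}(x_i)=f_{\theta'}(x_i)\qquad\text{for all }i\le B.
$$

Appendix E contains the proof, which has three parts.

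First, small singular values can be removed cheaply on a single batch. This leaves each channel with a short signature.

Second, the rest of the network sees a stream only through sums over its channels of functions that are homogeneous of degree two. By convex duality, the sums reachable by a small update are governed by a family of Lipschitz functions of the signatures. A small sample of channels approximates all of these at once, and this sample names the cell.

Third, we move the channels of $\theta$ so that its sums *equal* those of $\theta'$. Since the match is exact, no error propagates through the network. This is why no Lipschitz constant appears and the exponent of $\varepsilon$ does not grow with depth.

## 6 One Gradient Step Suffices for Two Layers

Consider the model analyzed by Forouzesh et al., $f(x)=\sum_{j\le m}a_j\sigma(w_j^\top x)$, now with arbitrary weights. Take a uniformly random set $I$ of $B$ training indices and uniform labels $\widetilde y_i\in\{\pm1\}$. With the convention $\sigma'(0)=0$, put

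$$
\zeta^{(1)}=\mathbb E\,\Big\|\nabla_W\tfrac12\sum_{i\in I}\big(f(x_i)-\widetilde y_i\big)^2\Big\|_F^2 .
$$

This is the first-order loss decrease of one gradient step, per unit learning rate.

**Theorem 4.** *Fix any inputs $x_1,\dots,x_n$, and let $y_i\in\{\pm1\}$ be independent. With probability at least $1-\delta$, for all $m$, $a$ and $W$,*

$$
\frac1n\sum_{i=1}^n(y_i-\mathbb Ey_i)f(x_i)\le C\log^{3/2}(2n/\delta)\,\|W\|_F\sqrt{\frac{\zeta^{(1)}}{Bn}} .
$$

The left side is the correlation of the network with the label noise. Appendix G contains the proof.

The analogous inequality fails with three layers. Take $x_i=e_i$, uniform labels, $w=\sum_iy_ie_i$, $A=n^{1/4}$, and

$$
f(x)=2\sigma\big(1-A\,\sigma(-2w^\top x/A)\big)-1 .
$$

Then $f(x_i)=y_i$, so the correlation is $1$. However, $\|\theta\|=O(n^{1/4})$, and every $\|\nabla_\theta f(x_i)\|$ is $O(1)$ because one of the two gates is closed. For $B=1$ the right side would tend to zero. Finite updates can open such gates, which is why Section 3 uses them.

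## 7 On the Scope of the Results

**Lipschitz continuity is not enough.** On a finite input space, index the parameters by subsets $T$ and classify by the sign of $f_\theta(x)=\max_{T\ni x}\theta_T-\frac12$. This model is 1-Lipschitz in $\theta$, and the unit vectors $\theta=e_T$ realize every labeling. No update of norm below $1/2$ changes any prediction. The model thus memorizes everything while $\zeta_{\varepsilon,B}=1/2$ for all $\varepsilon<1/2$. Related constructions appear in Magen and Shamir (2023).

**Polynomial dependence on $B$ and $1/\varepsilon$ is necessary.** A linear classifier $w$ fits any labels on $n$ standard Gaussian inputs in $\mathbb R^n$. For any $t>0$, an update changes a fresh prediction only if $|w^\top x|\le t\|w\|$ or $|\Delta^\top x|\ge t\|w\|$. A batch of $B\le n$ inputs has expected squared operator norm $O(n)$. Hence

$$
\zeta_{\varepsilon,B}\le\tfrac12+t+\frac{C\varepsilon^2n}{t^2B}.
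$$

The remainder in Corollary 1 therefore cannot be small when $n_1\ll B/\varepsilon^2$. We do not claim that the exponent $6$ is optimal.

**Limitations.** The bounds are one-sided, since an untrained network may also be susceptible. For deep networks we prove that a small update exists, but not that gradient descent finds it. A numerical search gives only a lower estimate of $\zeta_{\varepsilon,B}$. The factor $(pB)^C$ is too large for numerical use. Non-homogeneous activations and products of channels are not covered.

## 8 Conclusion

A ReLU network that overfits its training set must be easy to adapt to fresh random labels. This holds at every width, for every training method and for every data distribution. The ability to fit random labels may therefore be measured locally, around the trained weights, from unlabeled data. It remains open which training procedures let gradient steps detect this susceptibility in deep networks.

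## A Additional Related Work

**Memorization.** Maennel et al. (2020) observed that pre-training on random labels can speed up later training. Becker et al. (2026) use accuracy on auxiliary random labels as an empirical measure of memorization. Bubeck and Sellke (2021) show that memorization forces sensitivity to the *input*. Their result assumes isoperimetry and weakens as the parameter count grows.

**Tools.** Sampling channels is Maurey's method, which Hsu et al. (2021) apply to deep networks. Wang et al. (2026) also study width-independent compression. These works approximate one network by a narrow one, whereas Theorem 3 moves one given network onto another. Our use of degree-two homogeneity follows Chizat and Bach (2018). The envelope $Q$ below is the usual dual object in Wasserstein robustness (Sinha et al., 2018). H. Zhang et al. (2019) apply the Shapley–Folkman lemma to wide networks.

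**Two layers.** Theorem 4 has the form of the kernel bound of Bartlett and Mendelson (2002), with the learned tangent kernel in place of a fixed one. Arora et al. (2021) bound capacity by the related dropout regularizer, under a condition on the input distribution.

## B Theoretical Preliminaries

### B.1 Known results

We write $\beta_i$ and $\beta_{ia}$ for independent uniform signs. Besides standard concentration and covering facts, we use the following.

1. (Goldberg and Jerrum, 1995, Section 2.) Let a family of sets be defined by an existential formula over the reals, with polynomials of degree at most three. If the numbers of variables, parameters and polynomials are at most $M\ge2$, then the VC dimension is at most $M^C$.
2. (Maurer, 2016.) If $\psi:\mathbb R^k\to\mathbb R$ is $L$-Lipschitz and $F$ ranges over a class of maps into $\mathbb R^k$, then
$$\mathbb E\sup_F\sum_i\beta_i\psi(F(z_i))\le\sqrt2L\,\mathbb E\sup_F\sum_{i,a}\beta_{ia}F_a(z_i).$$
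3. (Shapley–Folkman; Starr, 1969.) For finitely many sets $\mathcal A_j\subset\mathbb R^d$, every point of $\sum_j\operatorname{conv}\mathcal A_j$ equals $\sum_jz_j$ with $z_j\in\operatorname{conv}\mathcal A_j$, where $z_j\in\mathcal A_j$ for all but at most $d$ indices.

### B.2 Auxiliary lemmas

The first lemma is a standard covering bound (see T. Zhang, 2002).

**Lemma 1.** *Let $z_1,\dots,z_M$ lie in a Euclidean unit ball, and let $0<\eta\le1$. Some set of at most $(2M+1)^{1/\eta^2}$ vectors contains, for each $\|v\|\le1$, a vector $\hat v$ with $\max_i|\langle v-\hat v,z_i\rangle|\le\eta$.*

*Proof.* Run the perceptron from $\hat v=0$. While some $i$ violates the bound, add $\eta z_i$ times the sign of $\langle v-\hat v,z_i\rangle$. Each step lowers $\|v-\hat v\|^2$ by at least $\eta^2$, so there are at most $1/\eta^2$ steps. ∎

Call a map $\varphi$ *2-homogeneous* if $\varphi(tw)=t^2\varphi(w)$ for $t\ge0$. For real-valued $\varphi$, define

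$$
Q\varphi(\nu)=\sup_w\big\{\varphi(w)-\|w-\nu\|^2\big\}.
$$

Let $\mathcal T_k$ be the set of functions $\varphi$ on $\mathbb R^k$ with two properties:

- $\varphi(w)$ is a quadratic form in $(w,\gamma_1,\dots,\gamma_k)$, where each gate $\gamma_i$ is $\sigma$ of a linear form in $(w,\gamma_1,\dots,\gamma_{i-1})$. The coefficients are unrestricted.
- $\varphi(w)\le\|w\|^2/2$ for all $w$.

**Lemma 2.** *Let $k\ge2$ and $0<\tau\le1/2$. The finite families $(\nu_j)$ in $\mathbb R^r$ with $\sum_j\|\nu_j\|^2\le1$ can be split into at most $\exp(k^Cr\tau^{-4}\log^2(1/\tau))$ classes so that any two families in one class satisfy*

$$
\Big|\sum_jQ\varphi(\Lambda\nu_j)-\sum_jQ\varphi(\Lambda\nu'_j)\Big|\le\tau^2
$$

*for all $\varphi\in\mathcal T_k$ and all linear contractions $\Lambda:\mathbb R^r\to\mathbb R^k$.*

**Lemma 3.** *Let $\Phi$ be a continuous 2-homogeneous map from a Euclidean space to $\mathbb R^d$. Let $(\mu_j)$ and $(\mu'_j)$ be finite families in that space, and assume:*

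- *There are at least $d+1$ points $\mu_j$, and each has $\|\mu_j\|^2\le\tau^2/(d+1)$.*
- *$\sum_jQ\varphi(\mu_j')\le\sum_jQ\varphi(\mu_j)+\tau^2$ whenever $\varphi=\langle a,\Phi\rangle$ satisfies $\varphi\le\|\cdot\|^2/2$.*

*If $\sum_j\|w'_j-\mu'_j\|^2\le\tau^2$, then there are points $w_j$ with*

$$
\sum_j\Phi(w_j)=\sum_j\Phi(w_j'),\qquad\sum_j\|w_j-\mu_j\|^2\le26\tau^2 .
$$

## C Proof of Lemma 2

**Regularity.** Let $\varphi\in\mathcal T_k$. The choice $w=0$ gives $Q\varphi(\nu)\ge-\|\nu\|^2$. Also,

$$
\varphi(w)-\|w-\nu\|^2\le-\tfrac12\|w\|^2+2\|w\|\|\nu\|-\|\nu\|^2 .
$$

Hence $|Q\varphi(\nu)|\le\|\nu\|^2$, and the supremum may be restricted to $\|w\|\le4\|\nu\|$. It follows that $Q\varphi$ is 10-Lipschitz on the unit ball. It is also 2-homogeneous.

**A uniform cover.** The condition $Q\varphi(\nu)>t$ is an existential formula in $w$ and the gate values. It has $O(k^2)$ parameters and $O(k)$ polynomials of degree at most three. By Fact 1, the sets $\{(\nu,t):Q\varphi(\nu)>t\}$ have VC dimension at most $k^C$.

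Put $\eta=\tau^2/208$. Restrict $\nu$ to an $\eta$-net of the unit ball, and $t$ to an $\eta$-grid of $[-1,1]$. By the Sauer–Shelah lemma, these sets have at most $\exp(k^C\log(1/\eta))$ traces. Two functions with the same trace differ by at most $21\eta$ on the ball. Choose one representative per trace.

**Sampling.** Let $\xi$ equal $\nu_j/\|\nu_j\|$ with probability $\|\nu_j\|^2$, and $0$ with the remaining probability. By homogeneity,

$$
\mathbb E\,Q\varphi(\Lambda\xi)=\sum_jQ\varphi(\Lambda\nu_j).
$$

Draw $M$ independent copies of $\xi$. Each row of $\Lambda$ has norm at most one, and $\Lambda=0$ is allowed. For fixed $\varphi$, symmetrization and Fact 2, applied to $\pm Q\varphi$, give

$$
\mathbb E\sup_\Lambda\Big|\frac1M\sum_{i=1}^MQ\varphi(\Lambda\xi_i)-\mathbb E\,Q\varphi(\Lambda\xi)\Big|\le\frac{Ck}{\sqrt M}.
$$

Apply the bounded differences inequality and a union bound over the representatives. Some sample then has error at most $k^C\sqrt{\log(1/\eta)/M}+42\eta$ for all $\varphi$ and $\Lambda$. Rounding the $\xi_i$ to an $\eta$-net of the unit ball of $\mathbb R^r$ adds at most $10\eta$.

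For $M=\lceil k^C\tau^{-4}\log(1/\tau)\rceil$ with $C$ large enough, the total error is at most $\tau^2/2$. Classify each family by one such rounded sample. There are at most $(3/\eta)^{rM}$ classes. ∎

## D Proof of Lemma 3

Let $y=\sum_j\Phi(w'_j)$, and define the subsets of $\mathbb R^{d+1}$

$$
\mathcal A_j=\{(\Phi(w),t):t\ge\|w-\mu_j\|^2\},\qquad \mathcal A_0=\{(\Phi(w),t):t\ge\|w\|^2\}.
$$

By homogeneity, $\mathcal A_0$ is a cone. Let $\mathcal K=\operatorname{conv}\mathcal A_0+\sum_{j\ge1}\operatorname{conv}\mathcal A_j$.

**The point $(y,4\tau^2)$ lies in the closure of $\mathcal K$.** Suppose not. Then some functional $(z,t)\mapsto\langle a,z\rangle-\lambda t$ is strictly larger at that point than its supremum over $\mathcal K$. Since $t$ is unbounded above on $\mathcal K$, we have $\lambda\ge0$. Since $t\ge0$ on $\mathcal K$, a small increase of $\lambda$ preserves the strict inequality. After rescaling we may therefore take $\lambda=1/2$.

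Put $\varphi=\langle a,\Phi\rangle$. The supremum over the cone $\mathcal A_0$ is finite, so it is zero, and $\varphi\le\|\cdot\|^2/2$. The supremum over $\mathcal A_j$ is at least $Q\varphi(\mu_j)$. Thus

$$
\langle a,y\rangle-2\tau^2>\sum_jQ\varphi(\mu_j).
$$

This contradicts the hypotheses, which give

$$
\langle a,y\rangle=\sum_j\varphi(w_j')\le\sum_jQ\varphi(\mu'_j)+\tau^2\le\sum_jQ\varphi(\mu_j)+2\tau^2 .
$$

**Removing the convex hulls.** Take $(z,t)\in\mathcal K$. By Fact 3, its summands $(z_j,t_j)$, $j\ge1$, can be chosen in $\mathcal A_j$ outside an index set $I$. Enlarge $I$ to have exactly $d+1$ elements. For $j\notin I$ we obtain points $w_j$ with $\Phi(w_j)=z_j$ and total squared displacement at most $t$.

For $j\in I$, the inequality $\|w\|^2\le2\|w-\mu_j\|^2+2\|\mu_j\|^2$ shows that

$$
(z_j,\ 2t_j+2\|\mu_j\|^2)\in\operatorname{conv}\mathcal A_0 .
$$

Add these points to the summand from $\operatorname{conv}\mathcal A_0$. The result lies in this convex cone, and its last coordinate is at most $2t+2\tau^2$. By Carathéodory's theorem for cones, it is a sum of $d+1$ points of $\mathcal A_0$. Assign the corresponding vectors $w_j$ to the indices in $I$. Then $\sum_j\Phi(w_j)=z$, and

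$$
\sum_j\|w_j-\mu_j\|^2\le t+2(2t+2\tau^2)+2\tau^2=5t+6\tau^2 .
$$

Finally, let $(z,t)\to(y,4\tau^2)$ within $\mathcal K$. The families $(w_j)$ stay bounded, and any limit point has the required properties. ∎

## E Proof of Theorem 3

Rescale the weights and compensate with constant multiplications in the forward pass. This at most doubles $p$, so we may assume $R=1/2$. Set

$$
q=pB,\qquad\tau=\frac{\varepsilon}{20\sqrt p},\qquad\rho=\frac{\tau}{\sqrt{pq}},\qquad r=\lceil\rho^{-2}\rceil,
$$

$$
d=q(r+q),\qquad J=\Big\lceil\frac{d+1}{\tau^2}\Big\rceil,\qquad k=(p+1)q .
$$

The forward passes on a batch produce at most $q$ vectors. Let $H_s\in\mathbb R^{m_s\times q}$ have the $i$-th of them as its $i$-th column if that vector lies in stream $s$, and a zero column otherwise. We use polar decompositions $H=OF$, where $F=(H^\top H)^{1/2}$ and $O=HF^+$. They satisfy

$$
\|O\|_{\rm op}\le1,\qquad O^\top H=F,\qquad OO^\top H=H .
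$$

### Step 1: The cells

Round every singular value of $W_e$ down to a multiple of $\rho$. This gives

$$
W_e=U_eD_eV_e^\top+E_e,\qquad\|E_e\|_{\rm op}\le\rho,
$$

where $D_e$ is positive diagonal and $U_e,V_e$ have orthonormal columns. The sizes of the $D_e$ add up to at most $r/4$.

The *signature* $\nu_j$ of channel $j$ in a stream $s\ge1$ lists row $j$ of $U_eD_e$ for each $e$ entering $s$, and row $j$ of $V_eD_e$ for each $e$ leaving $s$. After padding with zeros, $\nu_j\in\mathbb R^r$. Within a stream, $\sum_j\|\nu_j\|^2\le2\|\theta\|^2\le1$.

If $m_s\le2J$, call all channels *heavy* and list them in their given order. Otherwise, list the $J$ channels with the largest signatures as heavy, and call the others *light*. In that case there are more than $J$ light channels, and each has $\|\nu_j\|^2\le1/J$.

The cell of $\theta$ is determined by four records:

- **(a)** All the matrices $D_e$.
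- **(b)** For each stream, the number of heavy channels, and the matrix of their signatures rounded to a $(\tau/2)$-net in Frobenius norm.
- **(c)** For each stream, whether it has light channels, and the class of their signatures under Lemma 2.
- **(d)** An approximant from Lemma 1, with $\eta=\tau/(2\sqrt{rq})$, to the concatenation $V$ of the matrices $V_eD_e$ leaving stream $0$. The test functionals are the entries of $O_0^\top V$, for all batches from $\mathcal X_0$. There are at most $rq(2n)^B$ of them, and $O_0$ does not depend on the weights.

Up to constants, the logarithms of the numbers of possible records are at most

$$
pr\log(1/\rho),\qquad pJr\log(1/\tau),\qquad pk^Cr\tau^{-4}\log^2(1/\tau),\qquad rq\tau^{-2}\log\big(rq(2n)^B\big).
$$

Each is at most $(pB)^C\varepsilon^{-6}\log^2(2n/\varepsilon)$, as required.

### Step 2: The computation of $\theta'$

Let $\theta$ and $\theta'$ share a cell, and fix a batch. Primes refer to $\theta'$. Write $H_s'=O_s'F_s$, and freeze all coefficients $\lambda_i$ at the values they take when $\theta'$ processes this batch.

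Fix a stream $s\ge1$. Let $\alpha=(\alpha_e)$ contain one row vector in $\mathbb R^q$ for each $e$ entering $s$. Define a row vector $h_s(\alpha)\in\mathbb R^q$ entry by entry:

- If vector $i$ of stream $s$ is $W_e$ times vector $i'$ of stream $t$, entry $i$ is $(\alpha_eF_t)_{i'}$.
- If it arises from a step of type 2 or 3, apply that step to the earlier entries, using the frozen coefficients.
- All other entries are zero.

The map $h_s$ is positively homogeneous and uses at most $q$ ReLU gates. Row $j$ of $H_s'$ equals $h_s(\alpha_j')$, where $\alpha'_{j,e}$ is row $j$ of $W_e'O_t'$ and $t$ is the source of $e$.

Let $b_j'$ be the outgoing part of $\nu_j'$, and put $w_j'=(\alpha_j',b_j')$. Let $\Lambda_s$ act on signatures by multiplying each incoming block on the right by $V_e'^\top O'_t$, and keeping the outgoing blocks. It is a contraction, and

$$
\sum_j\|w_j'-\Lambda_s\nu_j'\|^2\le\sum_e\|E_e'O_t'\|_F^2\le pq\rho^2=\tau^2 .\tag{1}
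$$

Finally, define the continuous 2-homogeneous map

$$
\Phi_s(\alpha,b)=\big(b^\top h_s(\alpha),\ h_s(\alpha)^\top h_s(\alpha)\big).
$$

It has at most $d$ entries, and we pad it to take values in $\mathbb R^d$.

### Step 3: Matching the streams

We choose a point $w_j=(\alpha_j,b_j)$ for each channel of stream $s$ in $\theta$.

Pair the heavy channels of the two networks in their listed order, and set $w_j=w'_j$. By record (b) and (1), the sum of $\|w_j-\Lambda_s\nu_j\|^2$ over these channels is at most $4\tau^2$.

For the light channels, apply Lemma 3 with $\mu_j=\Lambda_s\nu_j$ and $\mu_j'=\Lambda_s\nu_j'$. Its first assumption holds by the choice of $J$. For the second, let $\varphi=\langle a,\Phi_s\rangle\le\|\cdot\|^2/2$. This function depends on $b$ through at most $q$ linear forms. Hence $\varphi=\varphi_0\circ\Pi$, where $\varphi_0\in\mathcal T_k$ and $\Pi$ has orthonormal rows, padded with zero rows. Then $Q\varphi=Q\varphi_0\circ\Pi$. Record (c), applied to the contraction $\Pi\Lambda_s$, gives the second assumption.

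Combining both kinds of channels,

$$
\sum_j\Phi_s(w_j)=\sum_j\Phi_s(w_j'),\qquad\sum_j\|w_j-\Lambda_s\nu_j\|^2\le30\tau^2 .
$$

Let $\widehat H_s$ have rows $h_s(\alpha_j)$. For $e$ entering $s$, let $A_e$ have rows $\alpha_{j,e}$. For $e$ leaving $s$, let $Y_e$ have rows $b_{j,e}$. The equality of the sums says that

$$
\widehat H_s^\top\widehat H_s=F_s^2,\qquad Y_e^\top\widehat H_s=D_eV_e'^\top O_s'F_s\quad\text{for every $e$ leaving }s.\tag{2}
$$

For stream $0$, take $\widehat H_0=H_0'$ and

$$
Y_e=V_eD_e+O'_0O_0'^\top(V_e'-V_e)D_e .
$$

Then (2) holds for $s=0$ too. By record (d), the sum of $\|Y_e-V_eD_e\|_F^2$ over these edges is at most $\tau^2$.

For $e$ with source $s$, put $A_e^0=U_eD_eV_e'^\top O_s'$. Adding the displacement bounds over all streams gives

$$
\sum_e\big(\|A_e-A_e^0\|_F^2+\|Y_e-V_eD_e\|_F^2\big)\le(30p+1)\tau^2 .\tag{3}
$$

### Step 4: The update

By (2), the polar decomposition of $\widehat H_s$ is $\widehat O_sF_s$. For $e$ with source $s$, define

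$$
\widehat W_e=U_eY_e^\top+E_e(I-\widehat O_s\widehat O_s^\top)+(A_e-A_e^0)\widehat O_s^\top .
$$

Its difference from $W_e$ is

$$
U_e(Y_e-V_eD_e)^\top-E_e\widehat O_s\widehat O_s^\top+(A_e-A^0_e)\widehat O_s^\top .
$$

The squared norms of the middle terms add up to at most $pq\rho^2=\tau^2$. Together with (3), this gives

$$
\|\hat\theta-\theta\|^2\le3(30p+2)\tau^2\le\varepsilon^2/4=(\varepsilon R)^2 .
$$

Moreover, (2) gives

$$
\widehat W_e\widehat H_s=A_e^0F_s+(A_e-A_e^0)F_s=A_eF_s.\tag{4}
$$

We check by induction along the forward passes that $\hat\theta$ produces the columns of the matrices $\widehat H_s$. For a step of type 1, this is (4) and the definition of $h_s$. For type 2 it is immediate. For type 3, all earlier inner products agree with those of $\theta'$ by (2), so the coefficients equal the frozen ones.

The output stream has width $c\le2J$. All its channels are heavy and are paired in their given order, so $\widehat H_s=H'_s$ on that stream. Thus $\hat\theta$ and $\theta'$ have the same outputs on the batch. ∎

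## F Proofs of Theorems 1 and 2

Let $\mathcal B(\theta)=\{\theta+\Delta:\|\Delta\|\le\varepsilon\|\theta\|\}$. For Theorem 1, put

$$
Z(\theta;S)=\sup_{\theta'\in\mathcal B(\theta)}u(\theta';S).
$$

For Theorem 2, let $a_\theta(x,y)=\omega(x,y)\mathbb I\{g_\theta(x)=y\}$, and let $u(\theta;S)$ be its average over $S=(z_i)_{i\le B}$. Put

$$
\mathrm{Rad}(\mathcal C;S)=\mathbb E_\beta\sup_{\theta'\in\mathcal C}\frac1B\sum_i\beta_ia_{\theta'}(z_i),\qquad Z(\theta;S)=u(\theta;S)+2\,\mathrm{Rad}(\mathcal B(\theta);S).
$$

In both cases $0\le Z\le3$. We first show that, with probability at least $1-\delta$, every $\theta\ne0$ satisfies

$$
\frac1N\sum_ku(\theta;S_k)\le\mathbb E_S Z(\theta;S)+\mathrm{Rem}(n).\tag{5}
$$

**Symmetrization.** Fix $R$, and consider networks with $R/2<\|\theta\|\le R$. Let $t\ge3/\sqrt N$. Let $\mathcal E$ be the event that the left side of (5) exceeds $\mathbb E_SZ(\theta;S)+2t$ for some such network. Draw independent batches $S_1',\dots,S_N'$. Chebyshev's inequality, applied to a network witnessing $\mathcal E$, gives

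$$
\Pr(\mathcal E)\le2\Pr\Big(\exists\theta:\ \frac1N\sum_k\big[u(\theta;S_k)-Z(\theta;S_k')\big]>t\Big).
$$

Pair each example with its primed counterpart, and condition on the unordered pairs. What remains random is an independent fair swap within each pair. Apply Theorem 3, with $\varepsilon/2$, to the pooled inputs. The cells do not depend on the swaps. If $\theta$ lies in the cell $\mathcal C$, then every list of outputs attained by $\mathcal C$ on $S_k'$ is also attained by $\mathcal B(\theta)$.

The $k$-th summand above is therefore at most $X_k(\mathcal C)$, defined for Theorems 1 and 2 respectively by

$$
\sup_{\theta'\in\mathcal C}u(\theta';S_k)-\sup_{\theta'\in\mathcal C}u(\theta';S'_k),
\qquad
\sup_{\theta'\in\mathcal C}\big[u(\theta';S_k)-u(\theta';S_k')\big]-2\,\mathrm{Rad}(\mathcal C;S_k').
$$

The first has conditional mean zero by symmetry. In the second, the supremum has conditional mean at most $\mathrm{Rad}(\mathcal C;T)+\mathrm{Rad}(\mathcal C;T')$ for every split $(T,T')$ of the $B$ pairs. Averaging over splits shows that $\mathbb EX_k(\mathcal C)\le0$.

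The $X_k(\mathcal C)$ are conditionally independent and lie in $[-3,3]$. If there are $e^K$ cells, Hoeffding's inequality gives

$$
\Pr(\mathcal E)\le2\exp(K-Nt^2/18).
$$

Apply this for $R=2^i$, $i\in\mathbb Z$, with failure probability $\delta/(4(1+i^2))$. Since $N\ge n/(2B)$, this proves (5), and hence Theorem 1.

**From signs to random labels.** Fix $S$ and $\theta$. By the contraction principle, replacing $\omega$ by $1$ does not decrease $\mathrm{Rad}(\mathcal B(\theta);S)$.

Couple each uniform label $\widetilde y_i$ with a uniform sign $\beta_i$ so that, given $\beta_i=-1$, the label is uniform on the classes other than $y_i$. This is possible because $1/c\le1/2$. For every class $g$,

$$
\mathbb E\Big[\mathbb I\{g=\widetilde y_i\}-\frac1c\ \Big|\ \beta_i\Big]=\frac{\beta_i}{c-1}\Big(\mathbb I\{g=y_i\}-\frac1c\Big).
$$

For $\beta_i=-1$ this is a direct computation. The other case follows because the unconditional mean is zero. Jensen's inequality now gives

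$$
\mathbb E_S\,\mathrm{Rad}(\mathcal B(\theta);S)\le(c-1)\big(\zeta_{\varepsilon,B}(\theta)-1/c\big).
$$

Insert this in (5). The incomplete last batch contributes at most $B/n$, and Theorem 2 follows. ∎

## G Proof of Theorem 4

Put $\xi_i=y_i-\mathbb Ey_i$. For a unit vector $v$, let

$$
G(v)^2=\sum_i\|x_i\|^2\,\mathbb I\{v^\top x_i>0\}.
$$

For $1\le\ell\le L=\lceil\log_2\sqrt n\rceil$, let $v_\ell$ be the approximant from Lemma 1 for the normalized nonzero inputs, with $\eta=2^{-\ell}$. Let $v_0=0$, and define

$$
\psi_\ell(i)=\sigma\big(v_\ell^\top x_i-2^{-\ell}\|x_i\|\big).
$$

Then $\psi_0=0$, and

$$
0\le\sigma(v^\top x_i)-\psi_\ell(i)\le2^{1-\ell}\|x_i\|\,\mathbb I\{v^\top x_i>0\}.
$$

Hence $\|\psi_\ell-\psi_{\ell-1}\|_2\le2^{2-\ell}G(v)$. As $v$ varies, this increment takes at most $(2n+1)^{2\cdot4^\ell}$ values. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all $v$ and $\ell$ satisfy

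$$
|\langle\xi,\psi_\ell-\psi_{\ell-1}\rangle|\le C2^\ell\sqrt{\log(2n/\delta)}\ \|\psi_\ell-\psi_{\ell-1}\|_2 .
$$

The error left at level $L$ contributes at most $4G(v)$ by the Cauchy–Schwarz inequality. Summing over levels,

$$
\Big|\sum_i\xi_i\sigma(v^\top x_i)\Big|\le C\log^{3/2}(2n/\delta)\,G(v).
$$

Apply this to $v_j=w_j/\|w_j\|$ for each nonzero $w_j$, and note that

$$
\sum_j|a_j|\|w_j\|G(v_j)\le\|W\|_F\Big(\sum_ja_j^2G(v_j)^2\Big)^{1/2}=\|W\|_F\Big(\sum_i\|\nabla_Wf(x_i)\|_F^2\Big)^{1/2}.
$$

Finally, the labels $\widetilde y_i$ are independent with variance one, so $\zeta^{(1)}\ge\frac Bn\sum_i\|\nabla_Wf(x_i)\|_F^2$. Combining these three bounds and dividing by $n$ proves the theorem. ∎
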